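\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Hedonic equilibrium under binding budget constraints: existence, efficiency, and an Osgood condition for uniqueness.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a hedonic market where producers maximize profit, and consumers divide their wealth between at most one unit of a quality good and a divisible good. Utilities are only assumed to be continuous and strictly increasing in the divisible good, and budgets may bind. If wealth has no atoms, equilibria exist and are efficient. Our main result concerns uniqueness. Suppose that producer types have a density which is locally bounded away from zero on a connected open set, and that costs are semiconcave in the type. Suppose also that shifting any set of consumer types by $c$ units of wealth raises its mass by at most $\omega(c)$, where $\int_0^1dc/\omega(c)=\infty$. Then utilities, profits and the prices of traded qualities are unique as soon as a positive mass of producers stays out of the market. No Spence--Mirrlees condition is needed. The result fails for every concave modulus $\omega$ with a convergent integral, and also for costs of class $C^{1,\gamma}$, $\gamma<1$. Under further conditions on consumers, we prove uniqueness when all producers trade, and when the distribution of producers is arbitrary.
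\end{abstract}

\section{Introduction.}

\subsection{Main results.}

Ekeland \cite{Ek} proved that a hedonic market with quasi-linear utilities has an equilibrium, that equilibria are efficient, and that any equilibrium price supports any equilibrium allocation. He left open the general model, in which consumers also buy a divisible good and face a budget constraint, and he doubted that uniqueness would survive there. In this paper we treat that model, uniqueness included. The setting is the following.

\begin{itemize}
\item Qualities $z$ range over an arbitrary compact metric space. Each agent trades one unit or stays out.
\item A consumer has a taste $x$ and a wealth $w$. She maximizes $u(x,z,w-p(z))$ subject to $p(z)\le w$. The function $u$ is continuous and strictly increasing in its last argument. It need not be differentiable or concave, and the constraint may bind for a positive mass of consumers.
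\item A producer of type $y$ maximizes the profit $p(z)-v(y,z)$.
\end{itemize}

Equilibria exist when wealth has no atoms, and they are efficient (Theorems \ref{exist} and \ref{pareto}).

The main result is Theorem \ref{main}. Say that wealth has modulus $\omega$ if translating a set of consumer types by $c$ in the direction of wealth increases its mass by at most $\omega(c)$. Assume the Osgood condition
\begin{equation}\label{osgood}
\int_0^1\frac{dc}{\omega(c)}=\infty .
\end{equation}
It holds, for instance, if wealth is independent of taste and has a density of bounded variation. Assume also that producer types have a density which is locally bounded away from zero on a connected open set, and that costs are semiconcave in the type. We prove that \emph{if a positive mass of producers stays out in one equilibrium, then all equilibria have the same utilities, the same profits, and the same prices on traded qualities}. Nothing more is asked of consumers' preferences, and neither side has to satisfy a sorting condition. The same conclusion holds when all producers trade, provided wealth has a regular positive density and becoming richer never drives a consumer out of the market.

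The two regularity thresholds are sharp (Theorem \ref{sharp}). For every concave modulus which violates (\ref{osgood}), we construct a market with quadratic costs, excluded producers, and a continuum of equilibria. With a linear modulus, the same happens for costs of class $C^{1,\gamma}$, for any $\gamma<1$.

Theorem \ref{other} removes all conditions on producers, at the price of stronger ones on consumers. Under generalized Spence--Mirrlees conditions, uniqueness extends to the allocation, which is then pure (Theorem \ref{pure}).

The convex minimization problem of \cite{Ek} is not available here. We rely on a symmetry of the budget constraint: a consumer who buys is unaffected when the price she pays and her wealth rise by the same amount $c$. Given two equilibrium prices, this implies that the mass of producers who move across the level set $\{p_2-p_1=c\}$ is at most $\omega(c)$. A one-dimensional inequality for convex functions then shows that so few moves cannot connect producers who gain from the change of prices to producers who do not.

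\subsection{The literature.}

Hedonic equilibrium goes back to Rosen \cite{Ro}. The quasi-linear theory with multidimensional types is due to Ekeland \cite{Ek} and to Chiappori, McCann and Nesheim \cite{CMN}. The work closest to ours is that of Carlier and Ekeland \cite{CE}, who prove existence with budget-constrained consumers and quasi-linear producers. N\"oldeke and Samuelson \cite{NS} and Greinecker and Kah \cite{GK} prove the existence of stable matchings in large markets without quasi-linearity. We claim little novelty for our existence and efficiency theorems, which are included so that the theory is complete under one set of hypotheses. As in \cite{CE}, the existence proof exploits the quasi-linearity of producers. That dispersed wealth removes the discontinuities of demand was shown, for finitely many goods, by Mas-Colell \cite{MC} and Yamazaki \cite{Ya}.

Less is known about uniqueness. For finitely many goods, Berry, Gandhi and Haile \cite{BGH} show that demand is invertible if the goods are connected by strict substitution. With a continuum of qualities, a price difference can decay continuously to zero, and section \ref{ex2} shows that a connected market can then have many equilibria. Smooth matching problems without quasi-linearity lead to generated Jacobian equations, for which Rankin \cite{Ra} proves that two $C^{1,1}$ solutions which meet must coincide; see also \cite{AT}. That theory needs smooth utilities and sorting conditions. We know of no earlier uniqueness theorem for a continuum of multidimensional qualities which allows binding budgets and merely continuous preferences.

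Several of our ideas have precedents. The case $c=0$ of Lemma \ref{chainlem} is a form of the decomposition lemma of Demange and Gale \cite{DG}. Controlling income effects through the shape of the wealth distribution is the idea of Hildenbrand \cite{Hi}, and Theorem \ref{other}(b) is the analogue of his result for decreasing densities. Theorem \ref{other}(c) parallels the generic uniqueness results of \cite{GOZ} and \cite{AL}. With a constant weight, Lemma \ref{line} is a one-dimensional form of the strong convexity of the Kantorovich functional studied by Delalande and M\'erigot \cite{DM}. Our choice of weight follows Osgood's criterion for differential equations and the logarithmic test functions of Moser \cite{Mo}.

\subsection{Structure of the paper}

Section \ref{model} sets up the model. Section \ref{equil} defines equilibrium, states the main results, and gives two examples which show the role of the hypotheses. Section \ref{secpure} deals with pure equilibria, and section \ref{open} with open problems. Appendix \ref{appA} contains the inequality from convex analysis. Existence is proved in Appendix \ref{appB}, uniqueness in Appendix \ref{appC}, and the other results in Appendix \ref{appD}.

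\section{The model.\label{model}}

\subsection{Standing assumptions.}

The set of qualities $Z_0$ and the set of producer types $Y$ are non-empty compact metric spaces. The set of tastes $X$ is a Polish space. We put $Z=Z_0\cup\{\varnothing\}$, where the isolated point $\varnothing$ stands for staying out.

Consumer types $(x,w)$ are distributed according to a finite Borel measure $\mu$ on $X\times(0,\infty)$. Producer types are distributed according to a finite Borel measure $\nu$ whose support is $Y$. The two total masses may differ.

The utility $u:X\times Z\times[0,\infty)\to\mathbb R$ is continuous, and strictly increasing in its last argument $t$. This is the quantity of the divisible good, which serves as numeraire. The cost $v:Y\times Z\to\mathbb R$ is continuous, with $v(y,\varnothing)=0$ and
\[
v_0:=\min_{Y\times Z_0}v>0 .
\]

The model of \cite{Ek} is the case where $u=u_0(x,z)+t$, $u_0(x,\varnothing)=0$, and all wealth levels exceed $\max u_0$. The distribution of wealth is then irrelevant and may be taken uniform. Positivity of costs is obtained by adding the same constant to $u_0$, $v$ and prices on $Z_0$.

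\subsection{Demand and supply}

A \emph{price system} is a continuous map $p:Z\to[0,\infty)$ with $p(\varnothing)=0$. Indirect utility and profit are
\begin{align*}
U(x,w)&=\max\{u(x,z,w-p(z))\ |\ z\in Z,\ p(z)\le w\},\\
V(y)&=\max\{p(z)-v(y,z)\ |\ z\in Z\}.
\end{align*}
The \emph{demand} $D(x,w)$ and the \emph{supply} $S(y)$ are the corresponding sets of maximizers. They are compact and non-empty. The function $V$ is continuous and non-negative, and $S$ has closed graph. The function $U$ is upper semicontinuous, so $D$ has Borel graph. It is increasing in $w$, hence right-continuous in $w$, but it may jump when a new quality becomes affordable.

\subsection{Further conditions}

The conditions below are assumed only where they are named. A \emph{modulus} is a continuous non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. For a Borel set $A\subset X\times(0,\infty)$ we write $A+c=\{(x,w+c)\ |\ (x,w)\in A\}$. We say that \emph{wealth has modulus} $\omega$ if
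\begin{equation}\label{shift}
\mu(A+c)\le\mu(A)+\omega(c)\qquad\text{for all such }A\text{ and all }c\ge0 .
\end{equation}
Our two main conditions are:

\begin{description}
\item[(W)] Wealth has a modulus which satisfies (\ref{osgood}).
\item[(P)] $Y$ is the closure of a bounded connected open set $\Omega\subset\mathbb R^d$. The measure $\nu$ is carried by $\Omega$, and has a density which is locally bounded away from zero on $\Omega$. There is $K\ge0$ such that, for every $z$, the function $y\mapsto K|y|^2-v(y,z)$ is convex on every ball contained in $\Omega$.
\end{description}

The last requirement in (P) holds if $v$ is $C^2$ in $y$, with bounded second derivatives. Condition (W) bears on the joint law of taste and wealth. It holds with a linear modulus whenever wealth has an additive component which is independent of everything else and has a density of bounded variation. It implies that wealth has no atoms: apply (\ref{shift}) to $A=X\times\{w-c\}$, which is $\mu$-negligible for all but countably many $c\in(0,w)$, and let $c\to0$.

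We shall also use:

\begin{description}
\item[(F)] $d\mu=f(x,w)\,dm(x)\,dw$, where $m$ is a probability on $X$, each $f(x,\cdot)$ is positive and locally absolutely continuous on $(0,\infty)$, and $L:=\iint|\partial_wf|\,dm\,dw<\infty$.
\item[(N)] If $0\le s\le w<w'$ and $u(x,z,w-s)>u(x,\varnothing,w)$, then $u(x,z,w'-s)>u(x,\varnothing,w')$.
\item[(C)] Each $u(x,z,\cdot)$ maps $[0,\infty)$ onto itself. The derivatives $\partial_tu$ and $\partial_t^2u$ exist and are continuous on $X\times Z\times(0,\infty)$, and $\partial_tu>0$ there.
\end{description}

Condition (F) implies (W) with $\omega(c)=Lc$, and covers log-normal wealth independent of taste. Condition (N) says that participation is a normal good. It holds for $u=a(x,z)+\phi(t)$ with $\phi$ concave, and so for quasi-linear utilities with a cap on spending. Condition (C) holds for $u=a(x,z)t^{b(x,z)}$ with $a$ and $b$ continuous and positive. Unlike the other conditions, it prevents budgets from binding.

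\section{Equilibrium\label{equil}}

\subsection{Definition of equilibrium}

\begin{definition}
A \emph{demand distribution} for $p$ is a positive measure $\alpha$ on $X\times(0,\infty)\times Z$ which has marginal $\mu$ and is carried by the graph of $D$. A \emph{supply distribution} is a positive measure $\beta$ on $Y\times Z$ which has marginal $\nu$ and is carried by the graph of $S$. The triple $(p,\alpha,\beta)$ is an \emph{equilibrium} if the restrictions $\alpha_{Z_0}$ and $\beta_{Z_0}$ of their $Z$-marginals to $Z_0$ coincide.
\end{definition}

This is the definition of \cite{Ek}, without the normalization imposed there on the prices of untraded qualities. We write $\rho=\alpha_{Z_0}=\beta_{Z_0}$, and call a quality \emph{traded} if it lies in the support of $\rho$. Even in the quasi-linear case, the prices of untraded qualities and the choices of indifferent agents are not determined. This leads to the following notion.

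\begin{definition}
Two equilibria $(p_i,\alpha_i,\beta_i)$, $i=1,2$, are \emph{equivalent} if $V_1=V_2$ on $Y$, $U_1=U_2$ $\mu$-almost everywhere, and $p_1=p_2$ at every quality traded in either of them. Equilibrium is \emph{essentially unique} if all equilibria are equivalent.
\end{definition}

If two equilibria are equivalent, then $(p_2,\alpha_1,\beta_1)$ and $(p_1,\alpha_2,\beta_2)$ are equilibria too. So essential uniqueness includes the quasi-uniqueness of allocations established in \cite{Ek}.

\subsection{Main results}

\begin{theorem}[Existence]\label{exist}
If $\mu(X\times\{w\})=0$ for every $w$, there is an equilibrium. This is the case under (W).
\end{theorem}

\begin{theorem}[Uniqueness]\label{main}
Assume (W) and (P). If two equilibria are not equivalent, then almost every producer sells in both, and they can be numbered so that
\[
V_2>V_1\quad\nu\text{-a.e.},\qquad U_2\le U_1\quad\mu\text{-a.e.}
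\]
Moreover, equilibrium is essentially unique in each of the following cases:
\begin{enumerate}
\item[(a)] in some equilibrium a positive mass of producers stays out, as happens whenever the total mass of $\nu$ exceeds that of $\mu$;
\item[(b)] conditions (F) and (N) hold.
\end{enumerate}
\end{theorem}

Some hypothesis like (a) or (b) is needed. In a quasi-linear market where all agents trade with surplus bounded away from zero, a small constant can be added to all prices. The next result shows that the regularity in (W) and (P) is needed as well.

\begin{theorem}[Sharpness]\label{sharp}
In each of the following cases there is a market with $\nu$ uniform on an interval, more producers than consumers, and a continuum of pairwise non-equivalent equilibria:
\begin{enumerate}
\item[(a)] the cost is a quadratic polynomial on $Y\times Z_0$, and wealth has modulus $\omega$, where $\omega$ is any prescribed concave modulus violating (\ref{osgood});
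\item[(b)] the cost is of class $C^{1,\gamma}$, for any prescribed $\gamma\in(0,1)$, and wealth has modulus $\omega(c)=c$.
\end{enumerate}
\end{theorem}

If producers are discrete, or their costs merely continuous, uniqueness can come from the consumers instead.

\begin{theorem}[Uniqueness with arbitrary producers]\label{other}
Without assuming (P), equilibrium is essentially unique in each of the following cases:
\begin{enumerate}
\item[(a)] conditions (F) and (C) hold;
\item[(b)] $d\mu=f(x,w)\,dm(x)\,dw$ for a probability $m$, and each $f(x,\cdot)$ is strictly decreasing on $(0,\infty)$;
\item[(c)] $\nu$ is replaced by $\lambda\nu$, where $\lambda>0$ lies outside a countable set depending on the market.
\end{enumerate}
\end{theorem}

We turn to efficiency. A \emph{feasible plan for a coalition} consists of positive measures $\alpha'$ on the quadruples $(x,w,z,t)$, $t\ge0$, and $\beta'$ on the triples $(y,z,s)$, where $s\in\mathbb R$ is the producer's net income. We require that their marginals on types be at most $\mu$ and $\nu$, that $\alpha'_{Z_0}=\beta'_{Z_0}$, that $t-w$ and $s$ be integrable, and that
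\begin{equation}\label{feas}
\int(t-w)\,d\alpha'+\int\big(s+v(y,z)\big)\,d\beta'\le0 .
\end{equation}

\begin{theorem}[Efficiency]\label{pareto}
Let $U$ and $V$ come from an equilibrium. If a feasible plan satisfies $u(x,z,t)\ge U(x,w)$ $\alpha'$-a.e.\ and $s\ge V(y)$ $\beta'$-a.e., then both are equalities almost everywhere. In particular, equilibria are Pareto optimal.
\end{theorem}

\subsection{Example 1: an atom of wealth.}

The hypothesis of Theorem \ref{exist} cannot be dropped. Suppose $\mu(X\times\{w^*\})>0$. Take a single quality $z$, with $u(x,z,t)=2+\arctan t$ and $u(x,\varnothing,t)=\arctan t$, so that everyone who can afford the good buys it. Take a single producer type, with cost $w^*/2$ and mass strictly between $\mu(w>w^*)$ and $\mu(w\ge w^*)$. Demand exceeds supply if $p(z)\le w^*$, and falls short of it if $p(z)>w^*$.

\subsection{Example 2: a continuum of equilibria\label{ex2}}

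This example proves Theorem \ref{sharp}. Market clearing will reduce to a differential equation whose solutions branch.

Let $0<\gamma\le1$, and let $\omega$ be a concave modulus with $\omega=1$ on $[1,\infty)$ and $\ell_0:=\int_0^1\omega(c)^{-\gamma}dc<\infty$. Define $\varphi(s)=0$ for $s\le0$, and $\int_0^{\varphi(s)}\omega(c)^{-\gamma}dc=s$ for $s\ge0$. Then $\varphi$ is convex and $C^1$, with
\[
\varphi'=\omega(\varphi)^\gamma\in[0,1],\qquad\varphi(\ell_0)=1 .
\]
Put $\ell=\ell_0+1$, $M=2\ell+3$ and $Z_0=[0,\ell]$. Let $\nu$ be Lebesgue measure on $Y=[-1,\ell+1]$, and
\[
v(y,z)=M-2y+\frac{|y-z|^{1+\gamma}}{1+\gamma}\ \ge1 .
\]
Take $X=\{-1\}\cup[0,\ell]$ and $u(x,\varnothing,t)=t$. There are two groups of consumers.
\begin{itemize}
\item The first has $(x,w)$ distributed by Lebesgue measure on $[0,\ell]\times[M,M+1]$, and $u=t+M+1-2|z-x|$.
\item The second has mass $1$, taste $x=-1$, and $u=t+2M-2z$. In this group $M-w$ has distribution function $\omega$.
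\end{itemize}
Producers have mass $\ell+2$ and consumers have mass $\ell+1$. We claim that, for every $a\in[0,1]$,
\[
p_a(z)=M-\varphi(z-a)
\]
is an equilibrium price. Note that it is $1$-Lipschitz, with values in $[M-\ell,M]$.

A consumer of the first group can afford every quality, and buys $z=x$. For a consumer of the second group, an affordable quality $z$ gives utility $w+M+\varphi(z-a)-2z$, which exceeds $w$ and decreases strictly in $z$. She therefore buys the smallest $z$ with $\varphi(z-a)\ge M-w$. There is one, since $\varphi(\ell-a)\ge1$. The total demand for qualities in $[0,z]$ is thus
\[
y_a(z):=z+\omega(\varphi(z-a)),
\]
and $y_a$ is an increasing homeomorphism of $[0,\ell]$ onto $[0,\ell+1]$.

The profit of producer $y$ from quality $z$ is $2y-\varphi(z-a)-|y-z|^{1+\gamma}/(1+\gamma)$. It is negative if $y<0$, so these producers stay out. It is strictly concave in $z$, and its derivative vanishes when $y-z=\varphi'(z-a)^{1/\gamma}$, that is, when $y=y_a(z)$. At that point $0\le y-z\le1$, so the profit is at least $2y-z-(y-z)=y$. Hence every $y>0$ sells $y_a^{-1}(y)$, and the supply of qualities in $[0,z]$ is $y_a(z)$. This proves the claim.

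All qualities are traded, and $p_a(\ell)$ is strictly increasing in $a$, so no two of these equilibria are equivalent. Quasi-uniqueness in the sense of \cite{Ek} fails too, since sellers have unique optimal choices and these vary with $a$.

It remains to estimate $\mu(A+c)-\mu(A)$. The first group contributes at most $\ell\min(c,1)\le\ell\omega(c)$. The wealth density $f$ of the second is non-decreasing on $(0,M)$ and zero beyond. Its contribution is non-positive for $c\ge M$, and for $c<M$ it is at most
\[
\int_0^{M-c}\big(f(w+c)-f(w)\big)\,dw\le1-(1-\omega(c)).
\]
So wealth has modulus $(\ell+1)\omega$. Multiplying $\mu$ and $\nu$ by a common constant does not change equilibrium prices, and gives any positive multiple of $\omega$ as a modulus. For Theorem \ref{sharp}(a), take $\gamma=1$ and apply the construction to $\min(\omega/\omega(1),1)$. For Theorem \ref{sharp}(b), apply it to $\min(c,1)$, for which $\ell_0=1/(1-\gamma)$.

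\section{Pure equilibrium.\label{secpure}}

A demand or supply distribution is \emph{pure} if it is carried by the graph of a map from types to $Z$. Sorting conditions played no part in the uniqueness of prices. They serve to determine the allocation.

\begin{theorem}[Pure equilibrium]\label{pure}
Suppose that equilibrium exists and is essentially unique.
\begin{enumerate}
\item[(a)] Assume that $X$ is open in a Euclidean space, $\mu$ is absolutely continuous, $D_xu$ exists and is continuous, and $(z,t)\mapsto(u(x,z,t),D_xu(x,z,t))$ is injective on $Z\times[0,\infty)$ for every $x$. Then all equilibria have the same demand distribution, and it is pure.
\item[(b)] Assume that (P) holds, $D_yv$ exists and is continuous on $\Omega\times Z$, and $z\mapsto D_yv(y,z)$ is injective on $Z$ for every $y\in\Omega$. Then all equilibria have the same supply distribution, and it is pure.
\end{enumerate}
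\end{theorem}

For quasi-linear utilities these are the generalized Spence--Mirrlees conditions of \cite{Ek}, extended to the option of staying out.

\section{Open problems.\label{open}}

We do not know whether (N) can be removed from Theorem \ref{main}(b). It is used only to exclude two strictly ranked equilibria in which all producers sell.

Our argument needs wealth to be exogenous. If consumers own the firms, or are endowed with the quality good, their wealth moves with prices and the proof of Lemma \ref{chainlem} breaks down. The same is true if they may buy several qualities at once. It would be interesting to know which conditions on the distribution of endowments give uniqueness in these cases.

\appendix

\section{An inequality from convex analysis.\label{appA}}

Let $h:[a,b]\times Z\to\mathbb R$ and $g_1,g_2:Z\to\mathbb R$ be continuous, each $h(\cdot,z)$ being convex and $\Lambda$-Lipschitz. Set
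\[
E_i(\tau)=\max_z\{h(\tau,z)+g_i(z)\},\qquad\delta=E_2-E_1 .
\]
Let $q^-(\tau)$ be the largest value of $g_2-g_1$ at a maximizer for $E_1(\tau)$, and $q^+(\tau)$ its smallest value at a maximizer for $E_2(\tau)$. These functions are semicontinuous, hence Borel. Using the maximizers of each problem as competitors in the other gives $q^-\le\delta\le q^+$.

\begin{lemma}\label{line}
For every continuous $\theta:\mathbb R\to[0,\infty)$,
\[
\left(\int_{\delta(a)}^{\delta(b)}\theta(c)\,dc\right)^2\le2\Lambda\int_a^b\int_{q^-(\tau)}^{q^+(\tau)}\theta(c)^2\,dc\,d\tau .
\]
\end{lemma}

\begin{proof}
The $E_i$ are convex and $\Lambda$-Lipschitz. Let $E_i^*(\xi)=\max_{a\le\tau\le b}\{\xi\tau-E_i(\tau)\}$ and $R=E_1^*-E_2^*$. The function $R$ is Lipschitz. The maximum is attained at $a$ when $\xi=-\Lambda$ and at $b$ when $\xi=\Lambda$, so
\[
R(-\Lambda)=\delta(a),\qquad R(\Lambda)=\delta(b).
\]

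Let $\tau\in(a,b)$ be a point where $\xi=E_1'(\tau)$ exists, and let $z$ be a maximizer for $E_1(\tau)$. The convex function $h(\cdot,z)+g_1(z)$ touches $E_1$ from below at $\tau$, so its only subgradient there is $\xi$. Hence, for all $\tau'\in[a,b]$,
\[
E_2(\tau')\ge h(\tau',z)+g_2(z)\ge\xi\tau'-E_1^*(\xi)+g_2(z)-g_1(z).
\]
This says that $g_2(z)-g_1(z)\le R(\xi)$. Together with the symmetric argument, we obtain
\begin{equation}\label{R}
q^-\le R(E_1'),\qquad q^+\ge R(E_2')\qquad\text{a.e. on }[a,b].
\end{equation}

Let $\psi$ be a primitive of $\theta^2$, and $\chi=\psi\circ R$. For almost every $\xi$, the set $\{\tau\ |\ E_i'(\tau)>\xi\}$ has measure $b-(E_i^*)'(\xi)$. By Fubini's theorem,
\[
\int_a^b\chi(E_i')\,d\tau=(b-a)\chi(-\Lambda)+\int_{-\Lambda}^{\Lambda}\chi'(\xi)\big(b-(E_i^*)'(\xi)\big)\,d\xi .
\]
Subtract these two identities. Since $\psi$ is non-decreasing, (\ref{R}) gives
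\[
\int_a^b\big(\psi(q^+)-\psi(q^-)\big)\,d\tau\ge\int_{-\Lambda}^{\Lambda}\chi'R'\,d\xi=\int_{-\Lambda}^{\Lambda}\big(\theta(R)R'\big)^2d\xi .
\]
As $\int_{-\Lambda}^{\Lambda}\theta(R)R'\,d\xi=\int_{\delta(a)}^{\delta(b)}\theta\,dc$, the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\begin{corollary}\label{family}
Let $h$ depend on a parameter $s$ in a finite measure space $(T,m)$, with $\Lambda$ independent of $s$ and $q^\pm(s,\tau)$ jointly measurable. Suppose that $\delta(s,a)\le0$ and $\delta(s,b)\ge c_0>0$ for all $s$. Suppose also that, for a constant $C$ and a modulus satisfying (\ref{osgood}),
\[
(m\otimes d\tau)\{q^-\le c<q^+\}\le C\omega(c)\qquad\text{for all }c>0 .
\]
Then $m(T)=0$.
\end{corollary}

\begin{proof}
Take $\theta$ continuous, with compact support in $(0,c_0)$ and $0\le\theta\le1/\omega$, and let $I=\int\theta$. Integrating Lemma \ref{line} over $T$, we get
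\[
m(T)I^2\le2\Lambda C\int\theta^2\omega\,dc\le2\Lambda CI .
\]
By (\ref{osgood}), $I$ can be made arbitrarily large.
\end{proof}

\section{Proof of the Existence Theorem\label{appB}}

We use three standard results.
\begin{itemize}
\item A Borel subset of a product of Polish spaces with non-empty compact sections contains the graph of a Borel map \cite[Theorem 18.18]{Ke}.
\item A correspondence from a non-empty compact convex subset of a locally convex Hausdorff space into itself, with closed graph and non-empty convex values, has a fixed point \cite[Corollary 17.55]{AB}.
\item For positive measures $\rho,\rho'$ of equal finite mass on a compact metric space, the maximum of $\int p\,d(\rho'-\rho)$ over $1$-Lipschitz $p$ equals the minimum, over couplings of $\rho$ and $\rho'$, of the integral of the distance \cite[Theorem 1.14]{Vi}.
\end{itemize}
Until the last step we allow negative prices, with the same definitions of demand and supply.

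\subsection{Continuity of demand}

Let $\mathcal A$ be the set of positive measures on $X\times(0,\infty)\times Z$ with marginal $\mu$, and $\mathcal B$ the set of positive measures on $Y\times Z$ with marginal $\nu$. Both are convex. They are compact and metrizable for weak convergence, by Prokhorov's theorem. By Borel selection, the demand distributions for $p$ form a non-empty convex set $\mathcal D(p)\subset\mathcal A$, and the supply distributions form a non-empty convex set $\mathcal S(p)\subset\mathcal B$.

\begin{lemma}
If wealth has no atoms, $\mathcal D$ and $\mathcal S$ have closed graphs for uniform convergence of prices.
\end{lemma}

\begin{proof}
Let $p_n\to p$ and $\alpha_n\to\alpha$, with $\alpha_n\in\mathcal D(p_n)$. Every point $(x,w,z)$ in the support of $\alpha$ is a limit of points $(x_n,w_n,z_n)$ where $z_n$ is demanded by $(x_n,w_n)$ at prices $p_n$. Hence $p(z)\le w$. If $p(z')<w$, then $z'$ is affordable for large $n$, so that
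\[
u(x,z,w-p(z))\ge u(x,z',w-p(z')).
\]
This extends to all $z'$ in the closure of $\{p<w\}$. That closure is $\{p\le w\}$, unless $w$ is the value of $p$ at a local minimum. Each such value is the infimum of $p$ on some member of a countable base of $Z$, so there are only countably many of them. They carry no mass, and $\alpha\in\mathcal D(p)$. For $\mathcal S$ the same argument applies, without exceptional values.
\end{proof}

\subsection{The fixed point}

Give $Z_0$ the metric
\[
\sigma(z,z')=\operatorname{dist}(z,z')+\max_y|v(y,z)-v(y,z')|,
\]
which defines the same topology, and let $\Delta$ be its diameter. Choose $M>\max v$ such that $\mu(w\ge M)<\nu(Y)$. Let $\mathcal K$ be the set of functions $p:Z_0\to[-\Delta,M+\Delta]$ which are $1$-Lipschitz for $\sigma$. It is convex and compact. The correspondence
\[
(p,\alpha,\beta)\mapsto\Big(\arg\max_{p'\in\mathcal K}\int p'\,d(\alpha_{Z_0}-\beta_{Z_0})\Big)\times\mathcal D(p)\times\mathcal S(p)
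\]
has a fixed point $(p,\alpha,\beta)$ in $\mathcal K\times\mathcal A\times\mathcal B$. Put $\eta=\alpha_{Z_0}-\beta_{Z_0}$.

If $\eta(Z_0)>0$, then $p$ attains the value $M+\Delta$, for otherwise adding a constant would increase $\int p\,d\eta$. So $p\ge M$ on $Z_0$. Then all producers sell and a smaller mass of consumers can buy, a contradiction. If $\eta(Z_0)<0$, then $p$ attains $-\Delta$. So $p\le0$ and nobody sells, again a contradiction. Thus $\eta(Z_0)=0$.

Every $1$-Lipschitz function differs by a constant from a member of $\mathcal K$, so $p$ maximizes $\int p\,d\eta$ among all of them. By duality, there is a coupling of $\beta_{Z_0}$ and $\alpha_{Z_0}$ for which $p(z')-p(z)=\sigma(z,z')$ at almost every $(z,z')$. But $\beta_{Z_0}$-almost every $z$ belongs to some $S(y)$, and then $p(z')-p(z)\le v(y,z')-v(y,z)$. This forces $z=z'$, so $\alpha_{Z_0}=\beta_{Z_0}$.

Finally, replace $p$ by $\max(p,0)$. This changes only the prices of untraded qualities. They remain unprofitable and become no more attractive to consumers, so we have an equilibrium.

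\section{Proof of the uniqueness theorems\label{appC}}

\subsection{Comparing two equilibria}

\begin{lemma}\label{canon}
Given an equilibrium $(p,\alpha,\beta)$, set $\bar p(z)=\min_y\{v(y,z)+V(y)\}$ on $Z_0$. Then $(\bar p,\alpha,\beta)$ is an equilibrium, with the same profits and, almost everywhere, the same utilities. Two equilibria with $V_1=V_2$ $\nu$-a.e.\ are equivalent.
\end{lemma}

\begin{proof}
We have $p\le\bar p\le v(y,\cdot)+V(y)$, with equalities on $S(y)$. So profits are unchanged, $\beta$ is a supply distribution for $\bar p$, and $\bar p=p$ $\rho$-a.e. Almost every consumer's choice keeps its price and no alternative becomes cheaper, so it remains optimal. This proves the first statement.

If $V_1=V_2$ $\nu$-a.e., then $V_1=V_2$ on $Y$ by continuity. Hence $\bar p_1=\bar p_2$, and $U_1=U_2$ $\mu$-a.e. For $\alpha_1$-almost every $(x,w,z)$ we have $p_2(z)\le\bar p_2(z)=p_1(z)$, and a strict inequality would give $U_2(x,w)>U_1(x,w)$. So $p_1=p_2$ $\rho_1$-a.e., hence on the support of $\rho_1$. The same holds for $\rho_2$.
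\end{proof}

Fix two equilibria. By Lemma \ref{canon} we may assume that $p_i=\bar p_i$, so that $p_i\ge v_0$ on $Z_0$. Put $q=p_2-p_1$, $\delta=V_2-V_1$, and
\[
q^-(y)=\max_{S_1(y)}q,\qquad q^+(y)=\min_{S_2(y)}q .
\]
As in Appendix \ref{appA}, these are Borel and $q^-\le\delta\le q^+$. For $c\ge0$, let
\[
A_c=\{(x,w)\ |\ U_1(x,w)>U_2(x,w+c)\}.
\]
These are the consumers whom a payment of $c$ would not compensate for the change of prices.

\begin{lemma}\label{chainlem}
For every $c\ge0$,
\begin{equation}\label{chain}
\begin{split}
\mu(A_c)\le\rho_1(q>c)&\le\nu(q^->c)\le\nu(\delta>c)\\
&\le\nu(q^+>c)\le\rho_2(q>c)\le\mu(A_c+c).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Since $q(\varnothing)=0$, the set $\{q>c\}$ lies in $Z_0$, so its mass under $\rho_i$ can be computed from $\alpha_i$ or from $\beta_i$. Using $\beta_i$ gives the four middle inequalities.

Let $z\in D_1(x,w)$ with $q(z)\le c$. Then $w+c-p_2(z)\ge w-p_1(z)\ge0$, so $U_2(x,w+c)\ge U_1(x,w)$. Consumers in $A_c$ therefore choose in $\{q>c\}$ at prices $p_1$. This is the first inequality.

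Let $z\in D_2(x,w)$ with $q(z)>c$. Then $w-c-p_1(z)>w-p_2(z)\ge0$. So $w>c$ and $U_1(x,w-c)>U_2(x,w)$, that is, $(x,w)\in A_c+c$. This is the last inequality.
\end{proof}

When $c=0$, all the terms in (\ref{chain}) are equal.

\subsection{Proof of Theorem \ref{main}}

By (\ref{shift}) and (\ref{chain}),
\begin{equation}\label{flux}
\nu(q^-\le c<q^+)\le\omega(c)\qquad\text{for all }c\ge0 .
\end{equation}
Let $P=\{y\in\Omega\ |\ \delta(y)>0\}$, an open set. Let $B$ be an open ball with closure in $\Omega$, containing a point $y_1\in P$. We claim that $B\setminus P$ is Lebesgue negligible.

Suppose not, and let $y_0\in B\setminus P$ be a density point of that set. Choose $r,c_0>0$ so that the balls $B(y_0,r)$ and $B(y_1,r)$ lie in $B$, and $\delta\ge c_0$ on the second one. The set $T=B(y_0,r)\setminus P$ has positive Lebesgue measure. For $y\in T$ and $\tau\in[0,1]$, put $y_\tau=y+\tau(y_1-y_0)\in B$ and
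\[
h(\tau,z)=K|y_\tau|^2-v(y_\tau,z),\qquad g_i=p_i .
\]
By (P), the functions $K|\cdot|^2-v(\cdot,z)$ are convex and uniformly bounded on a ball slightly larger than $B$, so they are uniformly Lipschitz on $B$. We are thus in the setting of Appendix \ref{appA}, and the functions defined there are $\delta(y_\tau)$ and $q^\pm(y_\tau)$. The first is at most $0$ at $\tau=0$, and at least $c_0$ at $\tau=1$.

Let $\kappa>0$ be a lower bound for the density of $\nu$ on $B$. For each $\tau$ the map $y\mapsto y_\tau$ is a translation. So by (\ref{flux}), the set of $y\in T$ with $q^-(y_\tau)\le c<q^+(y_\tau)$ has Lebesgue measure at most $\omega(c)/\kappa$. Corollary \ref{family} now says that $T$ is negligible. This contradiction proves the claim.

By the claim, $\overline P\cap\Omega$ is open as well as closed in $\Omega$. So $P$ is empty or dense, and in the second case the claim shows that it has full measure. Exchanging the equilibria gives the same alternative for $\{\delta<0\}$. If both sets are empty, the equilibria are equivalent by Lemma \ref{canon}.

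Otherwise we may number them so that $\delta>0$ $\nu$-a.e. Then $V_2\ge V_1$ on $Y$, so $\bar p_2\ge\bar p_1$ and $U_2\le U_1$. Moreover, (\ref{chain}) with $c=0$ gives
\begin{equation}\label{all}
\mu(A_0)=\rho_1(q>0)=\rho_2(q>0)=\nu(Y).
\end{equation}
So almost every producer sells in both equilibria. This proves the first assertion. Case (a) follows, since every equilibrium must be equivalent to the one in which some producers stay out.

For case (b), suppose that (\ref{all}) holds. Let
\[
H=\{(x,w)\ |\ U_1(x,w)>u(x,\varnothing,w)\}.
\]
Then $A_0\subset H$. All consumers in $H$ buy in the first equilibrium, so $\mu(H)\le\nu(Y)=\mu(A_0)$. Since $f>0$, the set $H\setminus A_0$ is negligible for $dm\,dw$. By (N), each non-empty section of $H$ at fixed $x$ is a half-line. Its endpoint $w_0(x)$ is at least $v_0$, because no quality costs less. The set $X_0$ of tastes with non-empty section has positive measure, since $\mu(H)>0$.

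As $c\downarrow0$, the sets $A_c$ increase to $A_0$, by right-continuity of $U_2$ in $w$. By (F), the quotient $(f(x,w+c)-f(x,w))/c$ converges to $\partial_wf$ in $L^1(dm\,dw)$, and $f(x,w)\to0$ as $w\to\infty$ for almost every $x$. Using (\ref{chain}), we get
\[
0\le\lim_{c\downarrow0}\frac{\mu(A_c+c)-\mu(A_c)}c=\iint_H\partial_wf\,dm\,dw=-\int_{X_0}f(x,w_0(x))\,dm<0 .
\]
This contradiction completes the proof.

\subsection{Proof of Theorem \ref{other}}

\emph{Case (a).} We apply Corollary \ref{family} to consumers of a given taste, indexed by their utility level $\tau>0$. Let $k(x,z,\cdot)$ be the inverse of $u(x,z,\cdot)$. By (C), the functions $k$, $\partial_\tau k$ and $\partial_\tau^2k$ are continuous for $\tau>0$, and $\partial_\tau k>0$. Define the expenditure functions
\[
e_i(x,\tau)=\min_{z\in Z}\{p_i(z)+k(x,z,\tau)\}.
\]
We have $U_i(x,w)\ge\tau$ if and only if $w\ge e_i(x,\tau)$. The map $e_i(x,\cdot)$ is an increasing, locally bi-Lipschitz bijection of $(0,\infty)$, with inverse $U_i(x,\cdot)$, and the set of minimizers is $D_i(x,e_i(x,\tau))$. The image $\mu_i$ of $\mu$ under $(x,w)\mapsto(x,U_i(x,w))$ has density $f(x,e_i)\,\partial_\tau e_i$ with respect to $dm\,d\tau$. Put
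\[
\tilde\delta=e_2-e_1,\qquad\tilde q^-=\max_{D_2(x,e_2)}q,\qquad\tilde q^+=\min_{D_1(x,e_1)}q .
\]
For any constant $K$, these are the functions of Appendix \ref{appA} associated with $h=K\tau^2-k(x,z,\tau)$, $g_1=-p_2$ and $g_2=-p_1$.

Each of the statements $(x,e_1(x,\tau))\in A_c$ and $(x,e_2(x,\tau))\in A_c+c$ is equivalent to $\tilde\delta(x,\tau)>c$. Also $\mu_1(\tilde q^+>c)\le\rho_1(q>c)$ and $\mu_2(\tilde q^->c)\ge\rho_2(q>c)$. Therefore
\begin{align*}
\mu_1(\tilde\delta\le c<\tilde q^+)&\le\rho_1(q>c)-\mu(A_c),\\
\mu_2(\tilde q^-\le c<\tilde\delta)&\le\mu(A_c+c)-\rho_2(q>c).
\end{align*}
By (\ref{chain}) and (F), the right-hand sides add up to at most $Lc$.

Suppose that $\mu(A_0)>0$. Then $\tilde\delta(x,\cdot)$ takes a positive value for a set of tastes of positive measure. It vanishes for small $\tau$, namely when $k(x,\varnothing,\tau)<v_0$. By countable exhaustion, we find $0<a<b$, positive constants $c_0,\kappa,K,\Lambda$, and a Borel set $T$ with $m(T)>0$, such that for $x\in T$:
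\begin{itemize}
\item $\tilde\delta(x,a)=0$ and $\tilde\delta(x,b)\ge c_0$;
\item every $h(\cdot,z)$ is convex and $\Lambda$-Lipschitz on $[a,b]$;
\item the densities of $\mu_1$ and $\mu_2$ are at least $\kappa$ a.e.\ on $[a,b]$.
\end{itemize}
The part of $T\times[a,b]$ where $\tilde q^-\le c<\tilde q^+$ then has measure at most $Lc/\kappa$, which contradicts Corollary \ref{family}. So $\mu(A_0)=0$, and $\nu(\delta>0)=0$ by (\ref{chain}). By symmetry $V_1=V_2$ a.e., and Lemma \ref{canon} applies.

\medskip
\emph{Case (b).} For $c>0$, (\ref{chain}) gives $\iint_{A_c}(f(x,w+c)-f(x,w))\,dm\,dw\ge0$. The integrand is negative, so $A_c$ is negligible for $dm\,dw$. Hence $\nu(\delta>c)\le\mu(A_c+c)=0$ for all $c>0$, and we conclude as before.

\medskip
\emph{Case (c).} Take equilibria for $\lambda_1\nu$ and $\lambda_2\nu$, with $\lambda_1<\lambda_2$. The proof of Lemma \ref{chainlem} with $c=0$ gives
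\[
\lambda_2\,\nu(\delta>0)\le\rho_2(q>0)\le\mu(A_0)\le\rho_1(q>0)\le\lambda_1\,\nu(\delta>0).
\]
So $V_2\le V_1$ on $Y$. For fixed $y$, the open intervals between the infimum and the supremum of the equilibrium values of $V(y)$ are therefore disjoint for different $\lambda$. Only countably many of them can be non-empty. Let $y$ range over a countable dense subset of $Y$, and apply Lemma \ref{canon}.

\section{Remaining proofs\label{appD}}

\subsection{Efficiency}

If $t\ge0$ and $t+p(z)<w$, then $z$ is affordable and $U(x,w)>u(x,z,t)$. So a plan as in Theorem \ref{pareto} satisfies
\[
t-w+p(z)\ge0\quad\alpha'\text{-a.e.},\qquad s+v(y,z)-p(z)\ge0\quad\beta'\text{-a.e.}
\]
Integrate and add. The price terms cancel, so (\ref{feas}) shows that both are equalities almost everywhere. Then $u(x,z,t)\le U(x,w)$ and $s\le V(y)$, as required.

\subsection{Proof of Theorem \ref{pure}}

Fix an equilibrium price $p$. By essential uniqueness, every equilibrium allocation is carried by the graphs of the corresponding $D$ and $S$. It is enough to show that these are single-valued almost everywhere.

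For fixed $w$, the budget set does not depend on $x$, so $U(\cdot,w)$ is locally Lipschitz and differentiable almost everywhere. At a point of differentiability, every $z\in D(x,w)$ satisfies $u=U$ and $D_xu=D_xU$, with $t=w-p(z)$. By injectivity there is only one such $z$. The set where $D$ is not single-valued is the projection of a Borel set, hence Lebesgue measurable, and it is negligible by Fubini's theorem. This proves (a). For (b), $V$ is locally Lipschitz on $\Omega$, and where it is differentiable every $z\in S(y)$ satisfies $D_yv(y,z)=-DV(y)$, which determines $z$.

\end{document}
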